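\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{Non-Linear Invariant Risk Minimization\\ Needs as Many Environments as ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
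Invariant Risk Minimization (IRM) uses several training environments to find features whose relation to the label is stable. In a Gaussian model with $d$ environmental features, \citet{rosenfeld} showed that $d+1$ environments are necessary and sufficient for linear featurizers. For non-linear featurizers they constructed one approximately feasible predictor that generalizes badly. This left open how the actual solutions behave and how many environments they require. We answer both questions. When the environmental means are drawn from $\gN(0,\tau^2I_d)$ and the noise has unit variance, non-linear IRM has a \emph{sharp threshold at $(1+\tau^2)^{d/2+o(d)}$ environments}. Below it, an exactly feasible predictor has exponentially small training risk, and \emph{every} near-optimal solution has accuracy near zero once the environmental correlations are reversed. Above it, every near-optimal solution is close in mean square to the optimal invariant predictor. The threshold is the same for all penalty weights, from Empirical Risk Minimization (ERM) to the hard constraint. For arbitrary environments, we show that the optimal invariant predictor solves IRM if and only if it solves ERM. Finally, for objectives that force equal risks across environments, we find the exact exponent at which the optimal value jumps, and it is strictly smaller.
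\end{abstract}

\section{Introduction}

A predictor trained on pooled data will use any feature that lowers its loss, including features whose correlation with the label may change after deployment. Invariant prediction \citep{peters} aims to detect such features by comparing data from several environments. Its best-known version for representation learning is Invariant Risk Minimization (IRM; \citealp{arjovsky}), which asks for a featurizer on top of which a single classifier is optimal in every training environment. Since environments are expensive to collect, the basic question about IRM is how many it needs, and whether this is fewer than Empirical Risk Minimization (ERM) would need.

\citet{rosenfeld} answered this question for linear featurizers in a Gaussian latent variable model. In the non-linear regime, their Theorem~6.1 gives a predictor which has an exponentially small IRM penalty and agrees with the optimal invariant predictor on most training inputs, but which acts like ERM far from the training data. That theorem has three limits. The penalty is not shown to be zero, so the constrained objective is not covered. The conclusion concerns a single predictor, so the minimizers might still behave well. And it does not say at what number of environments the situation changes.

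In this work we remove all three limits. We show that, for Gaussian environmental means, the solutions of non-linear IRM pass from complete failure to near-invariance at $\exp(Cd)$ environments, where $d$ is the environmental dimension and $C$ is the capacity of a Gaussian channel. The exponent does not depend on the penalty weight, so \emph{it is also the exponent of ERM}. The main difficulty is exact feasibility: we must solve exponentially many equations with no error, up to a rate at which some training environments can no longer be classified accurately. We also give a criterion, with no randomness or asymptotics, for when the optimal invariant predictor is a global minimizer. Last, we prove exponential lower bounds for the usual alternatives to IRM, and find that some of them behave differently from it.

\section{Related work}

Most guarantees for this model and its variants concern linear featurizers. \citet{chen} extend the linear lower bound of \citet{rosenfeld} to generic covariances and give a feature matching algorithm that needs $O(\log d)$ environments. We adopt their test environments, which reverse the training means. \citet{wald} show that calibration on more than $2d$ generic environments removes the environmental features, and \citet{wang} recover the invariant subspace from second moments with $O(1)$ environments. For non-linear featurizers, \citet[Section~4.2]{arjovsky} asked for an analogue of their general position condition. \citet{toyota} prove that IRM is optimal out of distribution under assumptions which include that every invariance of the training environments holds in all environments.

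The closest negative result after \citet{rosenfeld} is due to \citet{kamath}. They give two-bit examples in which IRM with a linear classifier prefers a non-invariant predictor that is feasible in infinitely many environments, and other two-bit examples in which it improves on ERM. Our Theorem~\ref{thm:general} builds on their idea of a predictor that is feasible everywhere, and shows that in the Gaussian model such a predictor wins whenever ERM fails. They also note that the construction of \citet{rosenfeld} memorizes the training environments; ours does as well. \citet{lin} and \citet{zhou} show that IRM degenerates when a model overfits a finite sample, and \citet{yoshida} show that small risk implies a small penalty. These arguments do not give exact feasibility for overlapping population distributions. \citet{dwork} characterize the number of domains needed to learn a hypothesis class, which is a different question from the behavior of a given objective. We know of no earlier sharp threshold for non-linear IRM.

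Several of our tools are classical: random coding with a likelihood threshold \citep{shannon,feinstein}, soft covering \citep{wyner,han}, and the elimination of randomization by Lyapunov's convexity theorem \citep{dww}. The main new ingredient is Lemma~\ref{lem:span}, which extends the coding theorem from the average of the output densities to their entire linear span.

\section{Model and Informal Results}

We use the model of \citet{rosenfeld}. There are $E$ training environments, indexed by $e\in[E]$. In environment $e$, the label $y\in\{\pm1\}$ equals $1$ with probability $\eta\in(0,1)$. Given $y$, the invariant features $z_c$ and the environmental features $z\in\R^d$ are independent, with
\[
z_c\sim\gN(y\mu_c,\sigma_c^2I),\qquad z\sim\gN(y\mu_e,\sigma_e^2I_d),\qquad x=f(z_c,z).
\]
The map $f$ is measurable and injective, so any measurable function of $(z_c,z)$ is a function of the observation $x$. We assume throughout that the invariant features are informative: $b:=\|\mu_c\|_2/\sigma_c>0$.

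A predictor consists of a measurable featurizer $\Phi$ and an affine classifier $\hat\beta$. We write $g(z_c,z)$ for its logit. With $\ell(v)=\log(1+\ee^{-v})$, its population risks are
\[
\gR^e(g)=\E_e[\ell(yg)],\qquad \bar\gR(g)=\frac1E\sum_e\gR^e(g).
\]
The sigmoid is denoted by $\sigma(\cdot)$ and the standard Gaussian CDF by $F$.

\begin{definition}
The \emph{optimal invariant predictor} has logit $t:=2\mu_c^Tz_c/\sigma_c^2+\beta_0$, where $\beta_0=\log\frac{\eta}{1-\eta}$. Thus $\P(y=1\mid z_c)=\sigma(t)$. Its risk $\gR^*\in(0,\log2)$ is the same in every environment. The \emph{reversal} of the environment $(\mu_e,\sigma_e)$ is the environment $(-\mu_e,\sigma_e)$.
\end{definition}

Our first result places no condition on the environments.

\begin{theorem}[Informal, Arbitrary environments]
IRM keeps at least a constant fraction of the risk reduction that ERM obtains from the environmental features. In particular, the optimal invariant predictor solves IRM exactly when it solves ERM.
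\end{theorem}

Our main result determines when the resulting failure is catastrophic.

\begin{theorem}[Informal, Threshold]
Let $\mu_e\sim\gN(0,\tau^2I_d)$ and $\sigma_e=1$. With exponentially fewer than $(1+\tau^2)^{d/2}$ environments, every near-optimal solution of IRM misclassifies almost all data from the reversed environments. With exponentially more, every near-optimal solution is close to the optimal invariant predictor. The same holds for ERM.
\end{theorem}

\paragraph{Extensions to other objectives.} Appendix~\ref{app:ext} shows that exponentially many environments are needed even if the whole joint law of $(\Phi(x),y)$ must be invariant. For that constraint, and for the constraint of equal risks, the optimal value jumps from near $0$ to near $\gR^*$ at an explicit smaller exponent.

\section{Background on the Objectives}

\paragraph{The IRM objective.} The constrained and penalized objectives studied by \citet{rosenfeld} are
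\begin{align}
&\min_{\Phi,\hat\beta}\ \bar\gR(\Phi,\hat\beta)\quad\text{s.t.}\quad\hat\beta\in\argmin_\beta\gR^e(\Phi,\beta)\ \ \forall e,\label{eq:irm}\\
&\min_{\Phi,\hat\beta}\ \bar\gR(\Phi,\hat\beta)+\frac\lambda E\sum_e\|\nabla_{\hat\beta}\gR^e(\Phi,\hat\beta)\|_2^2.\label{eq:pen}
\end{align}
We regard (\ref{eq:irm}) as the case $\lambda=\infty$ of (\ref{eq:pen}). The case $\lambda=0$ is ERM over all measurable predictors. Let $\OPT_\lambda$ be the infimum, and call a predictor a \emph{$\delta$-minimizer} if its objective value is at most $\OPT_\lambda+\delta$. The optimal invariant predictor is feasible, so
\begin{equation}\label{eq:chain}
\OPT_0\le\OPT_\lambda\le\OPT_\infty\le\gR^*.
\end{equation}
Our constructions for IRM use the scalar featurizer $\Phi=g$ with slope $1$ and intercept $0$. By convexity, this pair is feasible in environment $e$ whenever $g$ is integrable and
\begin{equation}\label{eq:foc}
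\Gamma_e(g):=\E_e\big[y\,\sigma(-yg)\,(1,g)\big]=(0,0).
\end{equation}
Our results therefore also hold if the classifier has no intercept or is frozen at $1$, as in IRMv1.

\paragraph{Alternative objectives.} Other proposals allow arbitrary measurable classifiers in (\ref{eq:irm}) \citep{arjovsky}, require calibration in every environment \citep{wald}, equalize the risks (REx; \citealp{krueger}), or match the class-conditional feature distributions \citep{li}. Call $\Phi$ \emph{perfectly invariant} if the law of $(\Phi(x),y)$ is the same in all training environments. Such a featurizer, together with its Bayes classifier, meets all of these requirements.

\section{The Difficulties of IRM for Arbitrary Environments}\label{sec:general}

For linear featurizers, any $d+1$ environments in general position make the optimal invariant predictor the solution of IRM. Our first theorem shows that no such statement holds for non-linear featurizers. Call the training set \emph{symmetric} if every environment occurs in it as often as its reversal.

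\begin{theorem}[Arbitrary environments]\label{thm:general}
There is a constant $c>0$, depending only on $\eta$ and $b$, such that the following hold for all $d$, all $E$, all parameters $(\mu_e,\sigma_e)$ and all $\lambda\in[0,\infty]$.
\begin{enumerate}[leftmargin=*]
\item Some predictor $g$ is feasible in every environment of the model, observed or not, and satisfies
\[
\gR^*-\OPT_\lambda\ \ge\ \gR^*-\bar\gR(g)\ \ge\ c\,(\gR^*-\OPT_0).
\]
\item The optimal invariant predictor is a global minimizer if and only if the training set is symmetric.
\end{enumerate}
\end{theorem}

The condition in part 2 does not involve $\lambda$, and it holds only on a set of parameters of measure zero. The full proof is in Appendix~\ref{app:general}.

\begin{proof}[Proof Sketch]
We deform the logit $t$ along a curve $G_\theta(t)$ with $G_0(t)=t$. The curve is chosen so that the contribution of the positive class to (\ref{eq:foc}) at $\theta$ cancels that of the negative class at $-\theta$. Then $G_{\theta(z)}(t)$ is feasible for every small odd function $\theta(z)$. Taking $\theta(z)$ proportional to the pooled evidence that $z$ gives about $y$ lowers the risk by a multiple of a $\chi^2$-divergence. The same divergence bounds the gain of ERM.
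\end{proof}

\section{The Threshold for IRM in the Non-Linear Regime}

Theorem~\ref{thm:general} shows that IRM uses the environmental features, but not how much harm this does. We now draw the means from Gaussian distributions, as \citet{rosenfeld} do when interpreting their non-linear theorem. In the negative part the centers are arbitrary, so it applies to any choice of training means after a Gaussian perturbation. Define
\[
C:=\tfrac12\log(1+\tau^2).
\]

\begin{theorem}[Sharp threshold]\label{thm:main}
Fix $\eta$, $b$, $\tau>0$ and a rate $R>0$ with $R\ne C$. Let $\sigma_e=1$ and let the means $\mu_e\sim\gN(m_e,\tau^2I_d)$ be independent. There are constants $c,r,d_0>0$, depending only on $\eta,b,\tau,R$, such that for $d\ge d_0$ the following hold with probability at least $1-\ee^{-cd}$, simultaneously for all $\lambda\in[0,\infty]$ and $\delta\ge0$.

Suppose that $R<C$ and $E\le\ee^{Rd}$. Then:
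\begin{enumerate}[leftmargin=*]
\item There is a predictor which is exactly feasible for (\ref{eq:irm}) and has training risk $\bar\gR\le\ee^{-cd}$.
\item The 0-1 risk of every $\delta$-minimizer, averaged over the reversed training environments, is at least
\[
1-2\ee^{2b^2+|\beta_0|}\sqrt{\delta+\ee^{-cd}}.
\]
\item For any unit vector $w$, the predictor in part 1 can be chosen to have 0-1 risk at least $F(-w^T\mu)-\ee^{-cd}$ in every test environment $(\mu,1)$ with $\min_{e,y}\|\mu-y\mu_e\|_2\ge r\sqrt d$.
\end{enumerate}
Suppose instead that $R>C$, $E\ge\ee^{Rd}$ and $m_e=0$ for all $e$. Then:
\begin{enumerate}[leftmargin=*,start=4]
\item $\OPT_\lambda\ge\gR^*-\ee^{-cd}$, and every $\delta$-minimizer $g$ satisfies
\[
\E\big[(\sigma(g)-\sigma(t))^2\big]\le\delta/2+\ee^{-cd}.
\]
The expectation may be taken over the pooled training environments, over their reversals, or over a new environment drawn from the prior.
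\end{enumerate}
\end{theorem}

We comment on each part and then outline the argument. The full proof is in Appendix~\ref{app:main}.
\begin{enumerate}[leftmargin=*]
\item The penalty is zero, so no choice of $\lambda$ excludes this predictor. It beats the optimal invariant predictor by nearly all of $\gR^*$. By comparison, the predictor of \citet{rosenfeld} imitates the invariant one on the training data, so in this regime it is far from optimal.
\item The failure is shared by all solutions. Neither a tie-breaking rule nor an implicit bias of the optimizer can avoid it without giving up a constant amount of objective value.
\item This is the counterpart of the conclusion of \citet{rosenfeld} about distant environments, now with exact feasibility. For example, $w^T\mu\le-2$ gives 0-1 risk above $0.975$ for large $d$.
\item The exponent cannot be improved. For $\tau=1$ the threshold is $2^{d/2+o(d)}$ environments, against $d+1$ in the linear case. The penalty plays no part in the eventual success, which also occurs at $\lambda=0$.
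\end{enumerate}

\begin{proof}[Proof Sketch]
View the signed means $\pm\mu_e$ as a random code for a Gaussian channel of capacity $C$. Above capacity the pooled law of $z$ hardly depends on $y$, which gives part 4.

Below capacity, $z$ usually reveals the codeword and hence the label. The decoding errors differ between environments, however, so the decoder need not be feasible. We replace it by a feature $s(z)\in\{-1,0,1\}$ which may abstain, and whose probability of being \emph{wrong} is exactly the same in all environments. On abstentions we use a slightly miscalibrated version of $t$, tuned to contribute to (\ref{eq:foc}) exactly what a correct guess contributes. The constraints then do not depend on the abstention rates.

By convex duality, such a feature with few abstentions exists unless a signed combination of the densities of one class, with moderate $L^1$ norm, overlaps the mixture of the other class. We exclude this by repeatedly removing small sets of environments until the remaining coefficients have bounded sum. Part 2 follows because high accuracy in an environment forces low accuracy in its reversal. For part 3 we prescribe $s$ far from the training means.
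\end{proof}

\section{Conclusion}

With unrestricted featurizers, the IRM constraint changes neither the training sets for which the optimal invariant predictor is a solution nor the exponent of the number of Gaussian environments needed to approach it. Forcing equal risks moves the transition to a smaller exponent, but it stays exponential. In this model, guarantees for these objectives with few random environments must therefore rely on a restriction of the featurizer. Which restrictions between linear and arbitrary are sufficient remains an open question.

\begin{thebibliography}{99}
\bibitem[Arjovsky et~al.(2019)]{arjovsky} M.~Arjovsky, L.~Bottou, I.~Gulrajani, and D.~Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
\bibitem[Chen et~al.(2021)]{chen} Y.~Chen, E.~Rosenfeld, M.~Sellke, T.~Ma, and A.~Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. arXiv:2106.09913, 2021.
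\bibitem[Dvoretzky et~al.(1951)]{dww} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics}, 1, 1951.
\bibitem[Dwork et~al.(2025)]{dwork} C.~Dwork, L.~Hu, and H.~Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.
\bibitem[Feinstein(1954)]{feinstein} A.~Feinstein. A new basic theorem of information theory. \emph{IRE Transactions on Information Theory}, 4, 1954.
\bibitem[Han and Verd\'u(1993)]{han} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem[Ingham(1936)]{ingham} A.~E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Mathematische Zeitschrift}, 41, 1936.
\bibitem[Kamath et~al.(2021)]{kamath} P.~Kamath, A.~Tangella, D.~J. Sutherland, and N.~Srebro. Does invariant risk minimization capture invariance? In \emph{AISTATS}, 2021.
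\bibitem[Krueger et~al.(2021)]{krueger} D.~Krueger et~al. Out-of-distribution generalization via risk extrapolation (REx). In \emph{ICML}, 2021.
\bibitem[Li et~al.(2018)]{li} Y.~Li et~al. Deep domain generalization via conditional invariant adversarial networks. In \emph{ECCV}, 2018.
\bibitem[Lin et~al.(2022)]{lin} Y.~Lin, H.~Dong, H.~Wang, and T.~Zhang. Bayesian invariant risk minimization. In \emph{CVPR}, 2022.
\bibitem[Peters et~al.(2016)]{peters} J.~Peters, P.~B\"uhlmann, and N.~Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. \emph{Journal of the Royal Statistical Society B}, 78, 2016.
\bibitem[Rosenfeld et~al.(2021)]{rosenfeld} E.~Rosenfeld, P.~Ravikumar, and A.~Risteski. The risks of invariant risk minimization. In \emph{ICLR}, 2021. arXiv:2010.05761.
\bibitem[Shannon(1948)]{shannon} C.~E. Shannon. A mathematical theory of communication. \emph{Bell System Technical Journal}, 27, 1948.
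\bibitem[Toyota and Fukumizu(2024)]{toyota} S.~Toyota and K.~Fukumizu. Out-of-distribution optimality of invariant risk minimization. \emph{Transactions on Machine Learning Research}, 2024.
\bibitem[Wald et~al.(2021)]{wald} Y.~Wald, A.~Feder, D.~Greenfeld, and U.~Shalit. On calibration and out-of-domain generalization. In \emph{NeurIPS}, 2021.
\bibitem[Wang et~al.(2022)]{wang} H.~Wang, H.~Si, B.~Li, and H.~Zhao. Provable domain generalization via invariant-feature subspace recovery. In \emph{ICML}, 2022.
\bibitem[Wyner(1975)]{wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21, 1975.
\bibitem[Yakowitz and Spragins(1968)]{yakowitz} S.~J. Yakowitz and J.~D. Spragins. On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 39, 1968.
\bibitem[Yoshida and Slavakis(2025)]{yoshida} K.~Yoshida and K.~Slavakis. Robust invariant representation learning by distribution extrapolation. arXiv:2505.16126, 2025.
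\bibitem[Zhou et~al.(2022)]{zhou} X.~Zhou, Y.~Lin, W.~Zhang, and T.~Zhang. Sparse invariant risk minimization. In \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Additional Notation}

Let $p_e$ and $P_e$ be the density and law of $\gN(\mu_e,\sigma_e^2I_d)$, and let $\bar p$ and $\bar P$ be their averages over $e$. For a function $u$ on $\R^d$, put $u^-(z)=u(-z)$. Thus $p_e^-$ is the density of $z$ given $y=-1$. Norms of functions are $L^1$ norms unless marked otherwise, and $H(\alpha)$ is the binary entropy in nats. ``Exponentially small'' means at most $\ee^{-cd}$ for $d\ge d_0$, where $c>0$ and $d_0$ depend only on $\eta,b,\tau,R$. For fixed $\epsilon>0$, the probability $\P(|\chi^2_d-d|>\epsilon d)$ is exponentially small. We also use the Chernoff bound
\begin{equation}\label{eq:chi}
\P(\chi^2_d\ge xd)\le2^{d/2}\ee^{-xd/4}\le\ee^{(1-x/4)d},
\end{equation}
and the fact that a sum $X$ of independent $[0,1]$-valued variables satisfies
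\begin{equation}\label{eq:chernoff}
\P(X\ge x)\le\exp(2\,\E X-x).
\end{equation}

\section{Results from Section~\ref{sec:general}}\label{app:general}

We first construct the curve. For $G:\R\to\R$ and $j\in\{\pm1\}$, define
\begin{gather*}
A_j(G)=\E[\one\{y=j\}\sigma(-jG(t))],\qquad B_j(G)=\E[\one\{y=j\}G(t)\sigma(-jG(t))],\\
L_j(G)=\E[\one\{y=j\}\ell(jG(t))].
\end{gather*}

\begin{lemma}\label{lem:curve}
There are $\theta_0,K_0>0$ and a smooth family $(G_\theta)_{|\theta|\le\theta_0}$, depending only on $\eta$ and $b$, such that $G_\theta(t)-t$ is uniformly bounded and
\[
(A_1,B_1)(G_\theta)=(A_{-1},B_{-1})(G_{-\theta}),\qquad L_1(G_\theta)+L_{-1}(G_{-\theta})\le\gR^*-4\theta+K_0\theta^2.
\]
\end{lemma}
\begin{proof}
We have $t\mid y\sim\gN(2yb^2+\beta_0,4b^2)$. Let $\pi(t)>0$ be the marginal density of $t$, so that $(t,y)$ has density $\sigma(yt)\pi(t)$, and put $k(t)=\pi(t)\sigma(t)\sigma(-t)$. At the identity map, $A_j=A^*:=\int k$ and $B_j=B^*:=\int tk$ for both $j$. The derivatives there in a direction $h\in C_c^\infty(\R)$ are
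\[
A_j'=-j\int k\,\sigma(jt)\,h,\qquad B_j'=\int k\,(1-jt\sigma(jt))\,h,\qquad L_j'=-j\int kh.
\]
Multiplying $\sigma(t)$, $\sigma(-t)$, $1-t\sigma(t)$ and $1+t\sigma(-t)$ by $1+\ee^t$ gives $\ee^t$, $1$, $1+\ee^t-t\ee^t$ and $1+\ee^t+t$, which are linearly independent. Hence there are $h_1,\dots,h_4\in C_c^\infty(\R)$ for which the smooth map
\[
v\in\R^4\ \mapsto\ (A_1,A_{-1},B_1,B_{-1})\Big(\mathrm{id}+\sum_iv_ih_i\Big)
\]
has an invertible Jacobian at $0$. The inverse function theorem gives a smooth curve $G_\theta$ of this form, with $G_0=\mathrm{id}$, along which the map equals $(A^*-\theta,A^*+\theta,B^*,B^*)$. This proves the identity in the lemma.

Let $h=\partial_\theta G_\theta|_{\theta=0}$. From $A_1'=-1$ and $A_{-1}'=1$ we get $\int k\sigma(t)h=\int k\sigma(-t)h=1$, so $\int kh=2$. Thus $L_1(G_\theta)+L_{-1}(G_{-\theta})$ has value $\gR^*$ and derivative $-4$ at $0$. Taylor's theorem gives the inequality.
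\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $q=(\bar p+\bar p^-)/2$, $\Delta=(\bar p-\bar p^-)/(2q)$ and $D=\int q\Delta^2$. The function $q$ is even, $\Delta$ is odd, $|\Delta|\le1$, and $\bar p=q(1+\Delta)$. Hence $\int\bar p\Delta=\int\bar p\Delta^2=D$.

\emph{Part 1.} Let $c_0=\min(\theta_0,2/K_0)$, $\theta(z)=c_0\Delta(z)$ and $g=G_{\theta(z)}(t)$. In any environment, substituting $z\to-z$ in the negative class gives
\[
\Gamma_e(g)=\int p_e(z)\big[(A_1,B_1)(G_{\theta(z)})-(A_{-1},B_{-1})(G_{-\theta(z)})\big]\,dz=0.
\]
So $g$ is feasible everywhere. The same substitution gives
\[
\bar\gR(g)\le\gR^*-4c_0D+K_0c_0^2D\le\gR^*-2c_0D.
\]
Under the pooled distribution, $\gR^*$ is the conditional entropy of $y$ given $z_c$, and $\OPT_0$ is at least the conditional entropy of $y$ given $(z_c,z)$. Since $z$ and $z_c$ are independent given $y$,
\[
\gR^*-\OPT_0\le I(y;z\mid z_c)\le I(y;z)\le\eta\,\mathrm{KL}(\bar p\|q)+(1-\eta)\,\mathrm{KL}(\bar p^-\|q)\le\chi^2(\bar p\|q)=D.
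\]
The claim follows with $c=2c_0$.

\emph{Part 2.} By the last two displays and (\ref{eq:chain}), $2c_0D\le\gR^*-\OPT_\lambda\le D$. So $\OPT_\lambda=\gR^*$ if and only if $\bar p=\bar p^-$. Distinct Gaussian densities are linearly independent \citep{yakowitz}, so this is equivalent to symmetry of the training set.
\end{proof}

\section{Theorem~\ref{thm:main} and Discussion}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on three lemmas. The first converts an abstaining feature into an exactly feasible predictor.

\begin{lemma}\label{lem:abstain}
There is $\alpha_0=\alpha_0(\eta,b)>0$ with the following property. Let $0<\alpha\le\alpha_0$ and $M=\log\frac{1-\alpha}\alpha$. Suppose that $s:\R^d\to\{-1,0,1\}$ satisfies, in each training environment $e$ and for both labels,
\begin{equation}\label{eq:abstain}
\P(s(z)=-y\mid y)=\alpha,\qquad\P(s(z)=0\mid y)=\omega_e.
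\end{equation}
Then there is a feasible predictor $g$ which equals $t+Ms(z)$ wherever $s(z)\neq0$ and has $\gR^e(g)\le H(\alpha)+\omega_e$.
\end{lemma}
\begin{proof}
For a function $G$ of $(t,y)$, write $\Gamma(G)=\E[y\sigma(-yG)(1,G)]$. Set $\gamma_+=\Gamma(t+My)$ and $\gamma_-=\Gamma(t-My)$. Let $S$ be a copy of $y$ flipped independently with probability $\alpha$. Then $t+MS$ is the log-odds of $y$ given $(t,S)$. It therefore satisfies the first-order condition, and its risk is the conditional entropy of $y$ given $(t,S)$. This gives
\begin{equation}\label{eq:bsc}
(1-\alpha)\gamma_++\alpha\gamma_-=0,\qquad(1-\alpha)\,\E\ell(yt+M)+\alpha\,\E\ell(yt-M)\le H(\alpha).
\end{equation}
Because $\E[y\sigma(-yt)\mid t]=0$, the smooth map $(v_0,v_1)\mapsto\Gamma(v_0+v_1t)$ vanishes at $(0,1)$ and has Jacobian $-\E[\sigma'(t)(1,t)^T(1,t)]$ there. This matrix is invertible since $b>0$. Moreover,
\[
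\|\gamma_+\|_2\le\E[\ee^{-yt-M}(1+|t|+M)]\to0\quad\text{as }\alpha\to0.
\]
For small $\alpha$, the inverse function theorem gives $(v_0,v_1)$ near $(0,1)$ with $\Gamma(v_0+v_1t)=\gamma_+$. As $\gR^*<1$, we may also assume that $v_0+v_1t$ has risk at most $1$.

Let $g=v_0+v_1t$ where $s=0$, and $g=t+Ms$ elsewhere. By (\ref{eq:abstain}), $ys(z)$ is independent of $(t,y)$ in each environment. Hence
\[
\Gamma_e(g)=(1-\alpha-\omega_e)\gamma_++\alpha\gamma_-+\omega_e\gamma_+=0.
\]
The same decomposition and (\ref{eq:bsc}) give the bound on the risk.
\end{proof}

The second lemma constructs the feature by duality. Let $V$ be the linear span of $p_1,\dots,p_E$, and let $V^-$ be the span of $p_1^-,\dots,p_E^-$.

\begin{lemma}\label{lem:dual}
Let $0<\alpha\le1/8$, let $\gB=-\gB\subseteq\R^d$ be measurable, and let $w$ be a unit vector. Suppose that every $u\in V^-$ satisfies
\begin{equation}\label{eq:dualhyp}
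\int\min(\bar p,|u|)\le\frac{\alpha^2}2(1+\|u\|),\qquad\int_{\gB^c}|u|\le\frac\alpha4\|u\|.
\end{equation}
Then some $s$ satisfies (\ref{eq:abstain}) with $\frac1E\sum_e\omega_e\le3\alpha$, and $s(z)=\sign(w^Tz)$ on $\gB^c$.
\end{lemma}
\begin{proof}
Let $\gK$ be the set of $\varphi\in L^\infty$ with $\varphi\ge0$, $\varphi+\varphi^-\le1$, and $\varphi=\one\{w^Tz>0\}$ on $\gB^c$. It is convex and weak-$*$ compact. We claim that for each $u\in V^-$ there is $\varphi\in\gK$ with
\begin{equation}\label{eq:lagr}
\int\bar p\varphi+\int u(\varphi-\alpha)\ge1-4\alpha.
\end{equation}
Let $A=\{z\in\gB:\alpha\bar p>|u|,\ \bar p>\bar p^-\}$. Take $\varphi=1-2\alpha$ on $A$ and $\varphi=\alpha(1+\sign u)$ on $\gB\setminus A$, with the prescribed values on $\gB^c$. Since $A$ and $-A$ are disjoint, $\varphi\in\gK$. Applying (\ref{eq:dualhyp}) to $\bar p^-$ and to $u/\alpha$ gives
\[
\bar P(A^c)\le\bar P(\gB^c)+\int\min(\bar p,\bar p^-)+\int\min(\bar p,|u|/\alpha)\le\frac\alpha4+\frac{3\alpha^2}2+\frac\alpha2\|u\|\le\alpha+\frac\alpha2\|u\|.
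\]
Thus $\int\bar p\varphi\ge1-3\alpha-\frac\alpha2\|u\|$. Also $|\varphi-\alpha|\le1-\alpha$ and $\int_A|u|\le\alpha$, so
\[
\int u(\varphi-\alpha)\ge\alpha\|u\|-\int_{A\cup\gB^c}|u|\ge\frac{3\alpha}4\|u\|-\alpha.
\]
Adding these bounds proves (\ref{eq:lagr}).

The image of $\gK$ under $\varphi\mapsto\big(\int\bar p\varphi-(1-4\alpha),\ (\int p_e^-\varphi-\alpha)_e\big)$ is a compact convex set $Z\subset\R\times\R^E$. Suppose it misses the ray $[0,\infty)\times\{0\}$. Strict separation then gives $a_0\ge0$ and $a\in\R^E$ with $\max_{(x_0,x)\in Z}(a_0x_0+a^Tx)<0$. By compactness we may increase $a_0$ slightly, and then rescale so that $a_0=1$. This contradicts (\ref{eq:lagr}) for $u=\sum_ea_ep_e^-$. So some $\varphi\in\gK$ has $\int\bar p\varphi\ge1-4\alpha$ and $\int p_e^-\varphi=\alpha$ for all $e$.

Consider the randomized rule that outputs $1$ with probability $\varphi(z)$, outputs $-1$ with probability $\varphi(-z)$, and outputs $0$ otherwise. For either label, it is wrong with probability $\int p_e^-\varphi=\alpha$ and right with probability $\int p_e\varphi$. So it satisfies (\ref{eq:abstain}) with $\omega_e=1-\alpha-\int p_e\varphi$, whose average is at most $3\alpha$. Lemma~\ref{lem:dww}, applied to the $2E$ class-conditional laws restricted to $\gB$, makes the rule deterministic.
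\end{proof}

The third lemma verifies the first hypothesis in (\ref{eq:dualhyp}) at every rate below capacity.

\begin{lemma}\label{lem:span}
In the setting of Theorem~\ref{thm:main}, suppose that $R<C$ and $E\le\ee^{Rd}$. There is $c'>0$ such that, except with exponentially small probability,
\[
\int\min(\bar p^-,|u|)\le\ee^{-c'd}(1+\|u\|)\qquad\text{for all }u\in V.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: decoding regions.} Let $R'=(R+C)/2$, and let $q_e=\E p_e$ be the density of $\gN(m_e,(1+\tau^2)I)$. Define
\[
T_e=\{z:p_e(z)\ge\ee^{R'd}q_e(z),\ \mu_e^Tz>0\},\qquad S_e=T_e\cup(-T_e),\qquad D_e=T_e\setminus\bigcup_{j\ne e}S_j.
\]
The $2E$ sets $\pm D_e$ are pairwise disjoint. The set $S_e$ depends only on $\mu_e$, and Markov's inequality gives
\begin{equation}\label{eq:hit}
\P(z\in S_e)\le2\ee^{-R'd}\qquad\text{for each fixed }z.
\end{equation}
For $z=\mu_e+\xi$ with $\xi\sim\gN(0,I)$,
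\begin{equation}\label{eq:info}
\log\frac{p_e(z)}{q_e(z)}=Cd-\frac{\|\xi\|_2^2}2+\frac{\|z-m_e\|_2^2}{2(1+\tau^2)}.
\end{equation}
Under the joint law of $(\mu_e,\xi)$, each of the two fractions is distributed as $\chi^2_d/2$. Also $\P(\mu_e^Tz\le0)\le\E\,\ee^{-\|\mu_e\|_2^2/2}\le\ee^{-Cd}$. Hence $\E P_e(T_e^c)$ is exponentially small. By (\ref{eq:hit}) and independence, $\E P_e(D_e^c)\le\E P_e(T_e^c)+2E\ee^{-R'd}$. We can therefore choose $\rho=\ee^{-c_1d}$, with $c_1>0$, so that for large $d$
\[
\rho\le1/8,\qquad\E P_e(D_e^c)\le\rho^3,\qquad2E\ee^{-R'd}\le\rho^3.
\]
Let $J_0=\{e:P_e(D_e^c)>\rho\}$. Then $\E|J_0|\le\rho^2E$, so $|J_0|\le\rho E$ with probability at least $1-\rho$.

\emph{Step 2: sparse combinations are large on few regions.} For $J\subseteq[E]$, let $V_J$ be the span of $\{p_j:j\in J\}$. Call $e\notin J$ \emph{heavy} for $(J,v)$ if $\int_{S_e}|v|>\rho\|v\|/E$. We claim that, except with exponentially small probability,
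\begin{equation}\label{eq:heavy}
\#\{e\text{ heavy for }(J,v)\}\le d^2|J|+\rho E\qquad\text{for all }J\text{ and all }v\in V_J.
\end{equation}
No index is heavy for $v=0$. So fix $J$ with $|J|=k\ge1$ and condition on $(\mu_j)_{j\in J}$. The unit sphere of $V_J$ has a $\frac\rho{2E}$-net of size at most $(1+4E/\rho)^k$. If $e$ is heavy for a unit vector $v$, then $\int_{S_e}|v'|>\frac\rho{2E}$ for the net point $v'$ nearest to $v$. For fixed $v'$, these events are independent over $e\notin J$. By (\ref{eq:hit}), $\E\int_{S_e}|v'|\le\rho^3/E$, so each event has probability at most $2\rho^2$. By (\ref{eq:chernoff}), more than $d^2k+\rho E$ of them occur with probability at most $\ee^{-d^2k}$. The probability that (\ref{eq:heavy}) fails is thus at most
\[
\sum_{k\ge1}\big(E(1+4E/\rho)\,\ee^{-d^2}\big)^k,
\]
which is exponentially small because $E$ and $1/\rho$ are $\ee^{O(d)}$.

From now on assume $|J_0|\le\rho E$, the bound (\ref{eq:heavy}), and the conclusions of Lemma~\ref{lem:sep}, with its constant $K$. The rest of the argument is deterministic.

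\emph{Step 3: removing large coefficients.} Fix $u=\sum_ea_ep_e$. Starting from $J_0$, define
\[
v_k=\sum_{e\in J_k}a_ep_e,\qquad N_k=\sum_{e\notin J_k}|a_e|,\qquad J_{k+1}=J_k\cup\{e\text{ heavy for }(J_k,v_k)\}.
\]
Note that $\|v_k\|\le\|u\|+N_k$. For $e\notin J_{k+1}$, integrate the identity $a_ep_e=u-v_k-\sum_{j\notin J_k,\,j\ne e}a_jp_j$ over $D_e$ to get
\[
(1-\rho)|a_e|\le\int_{D_e}|u|+\frac{\rho\|v_k\|}E+\sum_{j\notin J_k,\,j\neq e}|a_j|P_j(D_e).
\]
Now sum over $e\notin J_{k+1}$. The regions are disjoint, and $\sum_{e\ne j}P_j(D_e)\le\rho$ for $j\notin J_0$. Hence
\[
(1-\rho)N_{k+1}\le(1+\rho)\|u\|+2\rho N_k,\qquad\text{so}\qquad N_{k+1}\le2\|u\|+3\rho N_k.
\]
Lemma~\ref{lem:sep} gives $N_0\le\ee^{Kd}\|u\|$. Let $n=\lceil K/c_1\rceil+1$, which does not depend on $d$. For large $d$,
\[
N_n\le4\|u\|+(3\rho)^n\ee^{Kd}\|u\|\le5\|u\|,\qquad\|v_n\|\le6\|u\|.
\]
By (\ref{eq:heavy}), $|J_{k+1}|\le(d^2+1)|J_k|+\rho E$, and so $|J_{n+1}|\le(d^2+2)^{n+1}\rho E$.

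\emph{Step 4: conclusion.} Let $U=\bigcup_{e\notin J_{n+1}}(-D_e)$. Then $\int_{U^c}\bar p^-\le|J_{n+1}|/E+\rho$. No index in this union is heavy for $(J_n,v_n)$, and $U$ is disjoint from every $D_j$. Therefore
\[
\int_U|u|\le\rho\|v_n\|+\sum_{j\notin J_n}|a_j|P_j(U)\le11\rho\|u\|.
\]
Altogether $\int\min(\bar p^-,|u|)\le\big((d^2+2)^{n+1}+1\big)\rho+11\rho\|u\|$. The lemma follows with $c'=c_1/2$.
\end{proof}

We can now prove the theorem. In each part $d$ is large, and $c$ is decreased as needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For parts 1--3, work on the events of Lemmas~\ref{lem:span} and~\ref{lem:sep}.
\begin{enumerate}[leftmargin=*]
\item Let $r_0=2\sqrt{K+2}$, and let $\gB$ be the union of the balls of radius $r_0\sqrt d$ around the points $\pm\mu_e$. By (\ref{eq:chi}), $P_e(\gB^c)\le\ee^{-(K+1)d}$. Lemma~\ref{lem:sep} then gives $\int_{\gB^c}|u|\le\ee^{-d}\|u\|$ for all $u\in V$. Set $\alpha=\exp(-\min(c',1)d/3)$. After the reflection $z\to-z$, this bound and Lemma~\ref{lem:span} give (\ref{eq:dualhyp}). For any unit vector $w$, Lemmas~\ref{lem:dual} and~\ref{lem:abstain} now produce a feasible $g$ with $\bar\gR(g)\le H(\alpha)+3\alpha$, which is exponentially small.

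\item By part 1 and (\ref{eq:chain}), a $\delta$-minimizer has training risk at most $\delta+\ee^{-cd}$. Its average 0-1 training risk is at most $1/\log2$ times this. Apply Lemma~\ref{lem:reverse} in each environment and average, using concavity of the square root.

\item Take $r=r_0+3$. In the test environment, $z\in\gB$ requires noise of norm at least $3\sqrt d$, which has probability at most $\ee^{-d}$ by (\ref{eq:chi}). Outside $\gB$ we have $g=t+M\sign(w^Tz)$ almost everywhere. This prediction is wrong if $yw^Tz<0$ and $|t|<M$. The first event has probability $F(-w^T\mu)$. The second fails with exponentially small probability, since $M$ grows linearly in $d$.

\item Let $q$ be the density of $\gN(0,(1+\tau^2)I)$. Apply Lemma~\ref{lem:cover} with $X_e=p_e$ and $L=\ee^{(R+C)d/2}$. By (\ref{eq:info}), both terms of its bound are exponentially small. By Markov's inequality, $\zeta:=\|\bar p-q\|$ is exponentially small except with exponentially small probability. Lemma~\ref{lem:lower} with $p=\bar p$ gives, for every $g$,
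\[
\bar\gR(g)\ge(1-2\zeta)\gR^*+2\int q_0\Psi_g.
\]
This proves the bound on $\OPT_\lambda$. A $\delta$-minimizer has $\bar\gR(g)\le\gR^*+\delta$, so $\int q_0\Psi_g\le\delta/2+\zeta$. In each of the three distributions in the statement, both class-conditional densities of $z$ belong to $\{\bar p,\bar p^-,q\}$. Each of these is $q_0$ plus a non-negative function of mass at most $2\zeta$. Hence $\E[(\sigma(g)-\sigma(t))^2]\le\delta/2+3\zeta$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Discussion of the Conditions}

Theorem~6.1 of \citet{rosenfeld} allows arbitrary training means, whereas our Theorem~\ref{thm:main} perturbs them. Some condition is unavoidable for a statement about all minimizers: by Theorem~\ref{thm:general}, the optimal invariant predictor is a minimizer whenever the training set is symmetric.

Part 4 uses a centered prior, and we do not claim that IRM succeeds at rate $C$ for other centers. Its guarantee is also an average over environments. A worst-case guarantee cannot hold for all near-minimizers at every $\lambda$, since the risk barely changes when a predictor is altered far from the data.

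\section{Extensions to Alternative Objectives}\label{app:ext}

\subsection{Extensions for Arbitrary Environments}

Even perfect invariance does not make the optimal invariant predictor a minimizer for any generic finite training set.

\begin{proposition}
Suppose that no training environment has its reversal in the training set. Then some perfectly invariant featurizer has an affine Bayes classifier with risk strictly below $\gR^*$.
\end{proposition}
\begin{proof}
By linear independence of distinct Gaussian densities, there is a bounded $\psi$ with $\int p_e\psi=1$ and $\int p_e^-\psi=-1$ for all $e$. Apply Lemma~\ref{lem:dww} to the rule that outputs $1$ with probability $\frac12+\psi/(4\|\psi\|_\infty)$ and $-1$ otherwise. This gives $s(z)\in\{\pm1\}$ and $\alpha\in(0,\frac12)$ with $\P(s\ne y\mid y)=\alpha$ in every training environment. The featurizer $(t,s)$ is perfectly invariant. The log-odds given $(t,s)$ are $t+s\log\frac{1-\alpha}\alpha\neq t$, so its Bayes risk is below $\gR^*$.
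\end{proof}

\subsection{Extensions of the Threshold}

Let $\nu>0$ solve $\nu(1+\nu)=\tau^2$, and define
\[
C_0:=\log(1+\nu)-\frac{\nu}{2(1+\nu)}.
\]
With $a=\nu/(1+\nu)$, we have $C_0\ge a/2$ and $2(C-C_0)=a+\log(1-a+a^2)$. The latter is positive because $\ee^{-a}<1-a+a^2$. Thus $0<C_0<C$.

\begin{theorem}\label{thm:ext}
Draw the environments as in Theorem~\ref{thm:main}, and fix $R\neq C_0$. For some $c>0$ and all large $d$, the following hold with probability at least $1-\ee^{-cd}$.
\begin{enumerate}[leftmargin=*]
\item If $R<C_0$ and $E\le\ee^{Rd}$, there is a perfectly invariant featurizer which depends only on $z$ and whose Bayes classifier is affine and has risk at most $\ee^{-cd}$.
\item If $R>C_0$, $E\ge\ee^{Rd}$ and all $m_e=0$, every predictor satisfies $\max_e\gR^e(g)\ge\gR^*-\ee^{-cd}$.
\end{enumerate}
\end{theorem}

Consider any objective that adds to $\bar\gR$ a non-negative, possibly infinite, penalty which vanishes for perfectly invariant featurizers with their Bayes classifiers. By part 1 and Lemma~\ref{lem:reverse}, all of its near-minimizers fail below rate $C_0$, as in part 2 of Theorem~\ref{thm:main}. Part 4 of that theorem also applies to it above rate $C$, with the same proof. If the penalty forces equal risks, as REx and conditional matching do at $\lambda=\infty$, then part 2 above shows that for the centered prior its optimal value jumps exactly at $C_0$. Between $C_0$ and $C$, the optimal invariant predictor is therefore nearly optimal for these objectives and far from optimal for (\ref{eq:irm}).

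Part 2 concerns the optimal value and does not identify the minimizers. For calibration, and for IRM with arbitrary measurable classifiers, we have only located the transition within $[C_0,C]$.

\begin{proof}
Let $W$ be the ratio of the density of $\gN(0,\nu I)$ to that of $\gN(0,\tau^2I)$, and let $q$ be the density of $\gN(0,(1+\nu)I)$. Define
\[
\Lambda_e(z)=W(\mu_e-m_e)\,p_e(z)/q(z-m_e).
\]
Then $\E\Lambda_e(z)=1$ for each $z$. Since $1/\nu-1/\tau^2=1/(1+\nu)$, the terms in $\|\mu_e-m_e\|_2^2$ cancel, and
\begin{equation}\label{eq:tilt}
\log\Lambda_e(\mu_e+\xi)=C_0d-\frac{\nu(\|\xi\|_2^2-d)}{2(1+\nu)}+\frac{(\mu_e-m_e)^T\xi}{1+\nu}.
\end{equation}
Let $R'=(R+C_0)/2$.

\emph{Part 1.} Let $\Omega$ be the event that the separation in Lemma~\ref{lem:sep} holds and that $\|\mu_e-m_e\|_2^2\le4(C+2)\tau^2d$ for all $e$. By that lemma and (\ref{eq:chi}), $\P(\Omega^c)\le3\ee^{-d}$. Put
\[
T_e=\{z:\Lambda_e(z)\ge\ee^{R'd},\ \|z-\mu_e\|_2^2\le(1+\kappa/2)d\},\qquad S_e=T_e\cup(-T_e).
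\]
There is $\gamma=\ee^{-c_2d}$, with $c_2>0$, such that $2E\ee^{-R'd}\le\gamma$ and, on $\Omega$,
\[
P_e(T_e^c)\le\gamma,\qquad P_e(-T_e)\le\gamma,\qquad P_e(\pm T_j)\le\gamma\quad\text{for all }e\text{ and all }j\ne e.
\]
The first bound follows from (\ref{eq:tilt}) and Gaussian concentration. For the others, let $v$ be the difference of the two signed means, so that $\|v\|_2^2\ge\kappa d$. The event $\|v+\xi\|_2^2\le(1+\kappa/2)d$ forces either $\|\xi\|_2^2\le(1-\kappa/4)d$ or $2v^T\xi\le-\|v\|_2^2/4$, and both have exponentially small probability.

Conditionally on $\mu_e$ alone, the variables $Y_j=\min\{1,P_e(S_j)/(2\gamma)\}$, $j\ne e$, are independent. Markov's inequality gives $\P(z\in S_j)\le2\ee^{-R'd}$, so their means sum to at most $1/2$. By (\ref{eq:chernoff}) and a union bound, $\sum_{j\neq e}Y_j\le d^2$ for every $e$, except with probability $E\ee^{1-d^2}$. On this event and $\Omega$, the sets $D_e=T_e\setminus\big((-T_e)\cup\bigcup_{j\ne e}S_j\big)$ satisfy
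\[
P_e(D_e)\ge1-\epsilon\quad\text{for every }e,\qquad\epsilon:=2\gamma(1+d^2),
\]
and the $2E$ sets $\pm D_e$ are disjoint.

It remains to make the errors exactly equal. For $i=(e,y)$, let $D_i=yD_e$, let $P_i$ be the law $\gN(y\mu_e,I)$, and put $Q_{ij}=P_i(D_j)$. Let $\theta_i=1-\epsilon$ if $y=1$, and $\theta_i=\epsilon$ otherwise. The affine map
\[
(x_i)_i\ \mapsto\ \Big(\frac{\theta_i-\sum_{j\ne i}Q_{ij}x_j}{Q_{ii}}\Big)_i
\]
sends $[0,1]^{2E}$ into itself, because $\sum_{j\ne i}Q_{ij}\le\epsilon\le\theta_i\le1-\epsilon\le Q_{ii}$. By Brouwer's theorem it has a fixed point $x$. Then $\varphi=\sum_jx_j\one_{D_j}$ takes values in $[0,1]$ and has $\int\varphi\,dP_i=\theta_i$ for all $i$. Lemma~\ref{lem:dww} gives $s(z)\in\{\pm1\}$ with $\P(s\ne y\mid y)=\epsilon$ in every training environment. This featurizer is perfectly invariant. Its Bayes logit is $\beta_0+s\log\frac{1-\epsilon}\epsilon$, which has risk at most $H(\epsilon)$.

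\emph{Part 2.} Apply Lemma~\ref{lem:cover} with $X_e=W(\mu_e)p_e$ and $L=\ee^{R'd}$. The expectation in its bound is the probability that (\ref{eq:tilt}) exceeds $R'd$ when $\mu_e\sim\gN(0,\nu I)$. Both random terms in (\ref{eq:tilt}) are then sums of $d$ i.i.d.\ centered sub-exponential variables, so this probability is exponentially small. Put $p=\frac1E\sum_eW(\mu_e)p_e$. It follows that $\zeta=\|p-q\|$ is exponentially small except with exponentially small probability. Since $\frac1E\sum_eW(\mu_e)=\|p\|\le1+\zeta$, Lemma~\ref{lem:lower} gives
\[
(1+\zeta)\max_e\gR^e(g)\ge\frac1E\sum_eW(\mu_e)\gR^e(g)\ge(1-2\zeta)\gR^*.\qedhere
\]
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[\citealp{dww}]\label{lem:dww}
Let $P_1,\dots,P_n$ be finite atomless measures on a measurable space, and let $\varphi_1,\dots,\varphi_k\ge0$ be measurable functions with sum $1$. There is a measurable partition $Z_1,\dots,Z_k$ of the space with $P_i(Z_j)=\int\varphi_j\,dP_i$ for all $i$ and $j$.
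\end{lemma}

The second half of the next lemma is a crude inequality in the spirit of \citet{ingham}.

\begin{lemma}\label{lem:sep}
Draw $E\le\ee^{Cd}$ environments as in Theorem~\ref{thm:main}. There are $\kappa\in(0,1)$ and $K>0$, depending only on $\tau$, such that with probability at least $1-2\ee^{-d}$ the $2E$ points $\pm\mu_e$ have pairwise squared distances at least $\kappa d$, and
\[
\sum_e|a_e|\le\ee^{Kd}\Big\|\sum_ea_ep_e\Big\|\qquad\text{for all }a\in\R^E.
\]
\end{lemma}
\begin{proof}
There are fewer than $2E^2$ pairs. Each difference is Gaussian with density at most $(4\pi\tau^2)^{-d/2}$, and a ball of radius $\sqrt{\kappa d}$ has volume at most $(2\pi\ee\kappa)^{d/2}$. Choosing $\kappa$ with $(\ee\kappa/(2\tau^2))^{1/2}\le\ee^{-2C-1}$ proves the separation.

Assume the separation holds. Let $u=\sum_ea_ep_e$, let $j$ maximize $|a_j|$, and put $h(\xi)=\sum_ea_e\exp(\mathrm i\,\xi^T(\mu_e-\mu_j))$. Taking the Fourier transform of $u$ shows that $|h(\xi)|\le\ee^{\|\xi\|_2^2/2}\|u\|$. We also have $|h(\xi)|\le E|a_j|$. Let $\xi\sim\gN(0,LI)$ with $L=2(C+2)/\kappa$. Then
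\[
|\E h(\xi)|=\Big|\sum_ea_e\ee^{-L\|\mu_e-\mu_j\|_2^2/2}\Big|\ge|a_j|\big(1-E\ee^{-(C+2)d}\big)\ge\tfrac34|a_j|.
\]
By (\ref{eq:chi}), $\|\xi\|_2^2\le4L(C+3)d$ except with probability $\ee^{-(C+2)d}\le1/(4E)$. So $|\E h(\xi)|\le\ee^{2L(C+3)d}\|u\|+|a_j|/4$. Hence $\sum_e|a_e|\le E|a_j|\le2E\,\ee^{2L(C+3)d}\|u\|$.
\end{proof}

\citet{chen} prove that a sufficiently accurate linear classifier fails under reversal. The following bound applies to every classifier.

\begin{lemma}\label{lem:reverse}
If a classifier has 0-1 risk $\epsilon$ in an environment, then its accuracy in the reversed environment is at most $\ee^{2b^2+|\beta_0|}\sqrt\epsilon$.
\end{lemma}
\begin{proof}
The reversed density at $(-y,z_c,z)$ equals $\sigma(-yt)/\sigma(yt)=\ee^{-yt}$ times the original density at $(y,z_c,z)$. The reversed accuracy of a classifier $\hat y$ is therefore $\E_e[\ee^{-yt}\one\{\hat y\ne y\}]$. Given $y$, we have $yt\sim\gN(2b^2+y\beta_0,4b^2)$, so $\E\,\ee^{-2yt}\le\ee^{4b^2+2|\beta_0|}$. Apply the Cauchy--Schwarz inequality.
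\end{proof}

We include the standard proof of soft covering \citep{wyner,han} in the form we use.

\begin{lemma}\label{lem:cover}
Let $X_1,\dots,X_E$ be i.i.d.\ non-negative random functions on $\R^d$ whose pointwise mean is a probability density $q$. For every $L>0$,
\[
\E\Big\|\frac1E\sum_eX_e-q\Big\|\le\sqrt{L/E}+2\,\E\int X_1\one\{X_1>Lq\}.
\]
\end{lemma}
\begin{proof}
At each $z$, the average of the variables $X_e\one\{X_e\le Lq\}$ has variance at most $Lq(z)^2/E$. Its expected $L^1$ distance from its mean is thus at most $\sqrt{L/E}$. The remainder and its mean each have expected $L^1$ norm $\E\int X_1\one\{X_1>Lq\}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $q$ be an even probability density, let $p\ge0$ satisfy $\|p-q\|\le\zeta$, and put $q_0=\min(p,p^-,q)$. For a predictor $g$, let $\Psi_g(z)=\E_{z_c}[(\sigma(g(z_c,z))-\sigma(t))^2]$. Then $\int q_0\ge1-2\zeta$, and
\[
\E_{y,z_c}\int p(yz)\,\ell(yg(z_c,z))\,dz\ \ge\ (1-2\zeta)\gR^*+2\int q_0\Psi_g.
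\]
\end{lemma}
\begin{proof}
The first claim holds because $q-q_0\le|q-p|+|q-p^-|$. For fixed $z$, the quantity $\E_{y,z_c}\ell(yg(z_c,z))-\gR^*$ is the expected KL divergence between Bernoulli laws with parameters $\sigma(t)$ and $\sigma(g)$. By Pinsker's inequality it is at least $2\Psi_g(z)$. Since $\ell\ge0$ and $p(yz)\ge q_0(z)$ for both labels, integrating against $q_0$ proves the second claim.
\end{proof}

\end{document}
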